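# Escaping Saddle Points at Both Levels: Local Minima in Bilevel Optimization with a Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for escaping saddle points in bilevel optimization require a lower level that is strongly convex or satisfies a Polyak–Łojasiewicz inequality. We remove assumptions of this kind. Both objectives may be nonconvex, and the follower is required to sit at a second-order stationary point, or at a local minimizer with prescribed curvature. We find an $\epsilon$-local minimum for the leader with $\tilde O(\epsilon^{-7.75})$ gradients and derivative-vector products. The dimensions enter only through logarithms, and no constraint qualification or error bound is needed. On generic problems, every limit of these points is a strict local minimizer of the exact problem. For nonconvex-nonconcave minimax problems, where local minimax points need not exist, the method finds an approximate equilibrium that withstands every small deviation of the leader. We also treat stochastic oracles. The main tool is a sampling formula, with dimension-free norm, for the Hessian of a soft maximum eigenvalue.

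## 1 Introduction

In bilevel optimization a leader chooses $x\in\mathbb R^d$, a follower responds with $y\in\mathbb R^n$ by minimizing $g(x,\cdot)$, and the leader pays $f(x,y)$. Huang, Chen, Ji, Ma and Lai [1] asked how the leader can reach a local minimum rather than a saddle point. They answered the question for strongly convex $g(x,\cdot)$, where the response $y^*(x)$ is unique and $\Phi(x)=f(x,y^*(x))$ is smooth. Their method reaches
$$\|\nabla\Phi(x)\|\le\epsilon,\qquad \nabla^2\Phi(x)\succeq-O(\sqrt\epsilon)I\tag{1.1}$$
in $\tilde O(\epsilon^{-2})$ iterations.

In many of the motivating applications, however, the follower trains or attacks a neural network. It then has saddle points of its own, and its local minimizers appear and disappear as $x$ moves. There is no smooth $\Phi$ to descend. Asking the follower for a global minimizer makes the problem intractable [10]. We therefore turn the strong convexity assumption into a constraint. With $z=(x,y)$ and a given $\mu\ge0$, we study
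$$\min_{z}\ f(z)\qquad\text{s.t.}\qquad \nabla_yg(z)=0,\quad \nabla^2_{yy}g(z)\succeq\mu I.\tag{1.2}$$
For $\mu=0$ the follower is at a second-order stationary point. For $\mu>0$ it is at a strict local minimizer. If $g(x,\cdot)$ is $\mu$-strongly convex, (1.2) is the problem of [1].

The curvature constraint can be active at every solution. Consider the zero-sum game
$$f=-g=\cos x\cos y+\tfrac18\cos2y.\tag{1.3}$$
Each stationary point of $f$ either has $\partial_y^2f=\frac12$ or is a nondegenerate maximum of $f$. So the game has no local minimax point in the sense of [11]. Problem (1.2) with $\mu=0$ has the solution $(2\pi/3,0)$, where the follower's local maximizer $y=0$ is about to lose stability. If the leader increases $x$ further, the follower can climb to $y=\pi$, and $f$ jumps from $-3/8$ to about $5/8$.

To define approximate solutions, we allow each level the slack in (1.1).

**Definition 1.1 ($\epsilon$-local minimum).** An *$\epsilon$-tolerance* is a number $\alpha\in[0,\epsilon]$ together with a symmetric matrix $\Xi$ satisfying $\frac12\sqrt\epsilon I\preceq\Xi\preceq\sqrt\epsilon I$. Its *acceptable set* is
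$$\mathcal A=\{z:\ \|\nabla_yg(z)\|\le\alpha,\ \ \nabla^2_{yy}g(z)\succeq\mu I-\Xi\}.$$
A point $\bar z$ is an *$\epsilon$-local minimum* of (1.2) if there are an $\epsilon$-tolerance with $\bar z\in\mathcal A$, a vector $a$ with $\|a\|\le\epsilon$, and a radius $r>0$ such that
$$f(z)\ge f(\bar z)+\langle a,z-\bar z\rangle-\tfrac{\sqrt\epsilon}2\|z-\bar z\|^2\quad\text{for all }z\in\mathcal A,\ \|z-\bar z\|\le r.\tag{1.4}$$

Every acceptable set contains the feasible set of (1.2). Without a follower, (1.4) gives $\|\nabla f(\bar z)\|\le\epsilon$ and $\nabla^2f(\bar z)\succeq-\sqrt\epsilon I$. The tolerance may depend on $\bar z$. Theorem 2.3 shows that, on generic problems, this freedom creates no spurious limits.

### 1.1 Our Contributions

(i) For nonconvex $f$ and $g$, we find an $\epsilon$-local minimum in $\tilde O(\epsilon^{-4})$ iterations and $\tilde O(\epsilon^{-7.75})$ oracle calls (Theorem 2.2). The bounds are polylogarithmic in both dimensions, and the algorithm never forms a Hessian. We know of no earlier complexity bound giving second-order optimality for the leader with a general nonconvex follower.

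(ii) For generic smooth data, convergent sequences of $\epsilon$-local minima approach strict local minimizers of (1.2) at the rate $O(\sqrt\epsilon)$ (Theorem 2.3).

(iii) For bounded smooth nonconvex-nonconcave games, we find an approximate second-order equilibrium against a follower who ascends locally (Theorem 3.3). It covers all small deviations of the leader, at a cost polylogarithmic in the dimension.

(iv) The guarantee in (i) extends to stochastic oracles, with the same dependence on the dimensions (Theorem 4.2).

### 1.2 Related Work

**Bilevel Optimization.** Under strong convexity, the rate of [1] was improved to $\tilde O(\epsilon^{-7/4})$ in [2, 3], and second-order methods were developed in [4, 5]. Guan and So [6] compute Goldstein second-order stationary points under a Polyak–Łojasiewicz condition. For nonconvex followers, Alcantara, Inoue and Takeda [8] find KKT points of a relaxation of lower-level stationarity. Second-order conditions of the follower were used as constraints in [9]. Closest to our formulation, Zhang et al. [7] advocate second-order stationarity at the lower level and analyze an algorithm for it. To our knowledge, none of [7, 8, 9] excludes saddle points of the leader.

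**Minimax Optimization.** Local minimax points may fail to exist [11], and approximate local Nash equilibria of constrained games are intractable [17]. Mangoubi and Vishnoi [15] introduced a tractable equilibrium in which the follower moves along greedy ascent paths. Section 3 adopts this idea. Their condition on the leader concerns a Gaussian smoothing of the resulting value function, and their cost is polynomial in the dimension. Keswani et al. [16] remove the dimension for a first-order follower and deviations drawn from a proposal distribution. Both works need less smoothness than we do, and their equilibrium notions differ from ours.

**Escaping Saddle Points and Spectral Penalties.** Our outer loop alternates gradient and negative curvature steps, as in [13], with the long randomly signed step of [14]. Problem (1.2) is a nonlinear semidefinite program. Interior-point methods for second-order points of such programs [18] work with the full constraint matrix, and their bounds depend polynomially on its size.

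Several of our ingredients have earlier sources. That a penalized solution solves a problem with shifted constraints goes back to Everett [19]. The soft maximum eigenvalue is used in [20], and its Gaussian sketch in [21]. Our Hessian formula uses the Fourier identity behind Hastings' quantum belief propagation [22]. The genericity proof follows the transversality approach of Shapiro [25].

**Notation.** Let $N=d+n$, $G=\nabla_yg$ and $H=\nabla^2_{yy}g$. Matrix and tensor norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Scalar functions, including $\max\{\cdot,c\}$, act on symmetric matrices through their eigenvalues. We take $\epsilon,\delta\in(0,1)$. The notation $\tilde O$ hides factors polynomial in the constants $L,\Delta$ below and in the logarithms of $N$, $1/\delta$ and the inverse accuracies.

An *oracle call* returns one vector $\nabla^jf(z)[u_1,\dots,u_{j-1}]$ with $j\le2$, or $\nabla^jg(z)[u_1,\dots,u_{j-1}]$ with $j\le4$. With automatic differentiation, each call costs a constant multiple of a gradient evaluation. Arithmetic is exact.

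## 2 Escape Saddle Points with a Nonconvex Lower Level

We minimize a single smooth function $E=f+P$. The penalty $P$ charges for the follower's gradient and for its lack of curvature:
$$P(z)=W\psi\!\left(\frac{\|G(z)\|^2}{\epsilon^2}\right)+\frac{4W}k\,\sigma(X(z)),\tag{2.1}$$
where
$$\sigma(X)=\log(1+\operatorname{tr}e^X),\qquad X(z)=\beta(\mu I-H(z))-\tfrac{3k}4I,\qquad\beta=\frac k{\sqrt\epsilon}.$$
We use $\psi(s)=s$, except in Section 3, where $\psi(s)=\max\{2s-\frac12,0\}^5$.

Given accuracies $0<\tau\le\gamma\le1$, set $W=2(\Delta+2+20\log(2/\delta))$. Let $k\ge4$ be the least integer with
$$\omega:=\frac{4WnkL^2}{\epsilon}\,e^{-k/4}\le\frac\tau3.\tag{2.2}$$
Thus $k$ is logarithmic in all parameters. The constant $\ell$ below is the smoothness bound of Lemma 2.7.

> **Algorithm 1: Two-Level Saddle Escape**
>
> Start from $z=z_0$ and repeat the following steps.
>
> 1. Compute $\hat e$ with $\|\hat e-\nabla E(z)\|\le\tau/4$ (Lemma 2.9).
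> 2. If $\|\hat e\|\ge3\tau/4$, set $z\leftarrow z-\frac{\tau}{2\ell}\,\hat e/\|\hat e\|$ and go to step 1.
> 3. Sample a symmetric operator $\hat B$ with $\|\hat B-\nabla^2E(z)\|\le\gamma/8$ (Lemma 2.9).
> 4. By the Lanczos method, find a unit vector $u$ with $u^\top\hat Bu\le\lambda_{\min}(\hat B)+\gamma/8$.
> 5. If $u^\top\hat Bu\ge-3\gamma/4$, **return** $z$. Otherwise set $z\leftarrow z\pm\sqrt{\gamma/\ell}\,u$ with a fair random sign.

### 2.1 Convergence Analysis

**Assumption 2.1.** There are constants $L\ge\max\{1,\mu\}$ and $\Delta\ge0$ such that:

(i) $f\in C^4$ and $g\in C^6$, with $\|\nabla^jf\|\le L$ for $2\le j\le4$ and $\|\nabla^jg\|\le L$ for $2\le j\le6$.

(ii) The starting point satisfies $\|G(z_0)\|\le\epsilon/2$ and $H(z_0)\succeq(\mu-\sqrt\epsilon/2)I$.

(iii) $f(z)\ge f(z_0)-\Delta$ whenever $\|G(z)\|\le2$.

For $\mu=0$, perturbed gradient descent [12] on $g(x_0,\cdot)$ produces a point satisfying (ii), provided that $g(x_0,\cdot)$ is bounded below. For $\mu>0$, such a point must be supplied.

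**Theorem 2.2 (Convergence of Algorithm 1).** Under Assumption 2.1, run Algorithm 1 with $\tau=\epsilon/2$ and $\gamma=\sqrt\epsilon/2$. With probability at least $1-\delta$, it returns an $\epsilon$-local minimum of (1.2), with radius $r=\tilde\Omega(\epsilon^{2.5})$, after
$$\tilde O(\epsilon^{-4})\text{ iterations}\qquad\text{and}\qquad\tilde O(\epsilon^{-7.75})\text{ oracle calls}.$$

The next theorem connects the output with the exact problem.

**Theorem 2.3 (Generic Convergence to Strict Local Minimizers).** Let $f,g\in C^\infty$ and $\mu\ge0$. Consider (1.2) with the data
$$f(z)-\langle a_0,z\rangle,\qquad g(z)-\langle p_0,y\rangle+\tfrac12y^\top Q_0y,$$
where $Q_0$ is symmetric. For almost every $(p_0,Q_0)$, and then for almost every $a_0$, the following holds. If $z_j$ is an $\epsilon_j$-local minimum, $\epsilon_j\to0$ and $z_j\to z^*$, then $z^*$ is a strict local minimizer of (1.2), and $\|z_j-z^*\|=O(\sqrt{\epsilon_j})$. Moreover, $z^*$ is a limit of feasible points at which the follower is at a nondegenerate strict local minimizer.

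The constant in this rate depends on the instance and on $z^*$. Wherever the follower is nondegenerate, we also recover the guarantee (1.1).

**Proposition 2.4.** Let Assumption 2.1(i) hold. Let $\bar z$ be an $\epsilon$-local minimum with $H(\bar z)\succeq\mu_0I$, where $\mu_0\ge\mu$ and $\mu_0>0$. Put $\kappa=L/\mu_0$ and $p=G(\bar z)$, so that $\|p\|\le\epsilon$. Let $y_p(x)$ be the branch of local minimizers of $g(x,y)-\langle p,y\rangle$ through $\bar z$, and let $\Phi_p(x)=f(x,y_p(x))$. Then
$$\|\nabla\Phi_p(\bar x)\|\le(1+\kappa)\epsilon,\qquad\nabla^2\Phi_p(\bar x)\succeq-(1+\kappa)^2(\sqrt\epsilon+\kappa\epsilon)I.$$

**Remark 2.5.** If $\epsilon<\mu^2/(16L)$, then $g(\bar x,\cdot)$ is $\mu/2$-strongly convex within distance $\mu/(4L)$ of the output $\bar y$. Hence $\bar y$ lies within $2\epsilon/\mu$ of a true strict local minimizer of the follower. For $\mu=0$, only approximate second-order stationarity of the follower is guaranteed.

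**Remark 2.6.** We do not claim that the exponent $7.75$ is optimal. Under global strong convexity, the methods of [1, 2, 3] are much faster and need fewer derivatives.

### 2.2 Proof sketch

The following lemmas hold under Assumption 2.1 for both choices of $\psi$. The first says that the smoothness of $E$ depends on the dimension only through $k$.

**Lemma 2.7 (Smoothness).** On $\mathcal U=\{z:\|G(z)\|\le2\epsilon\}$, the derivatives of $E$ of orders $2$, $3$ and $4$ are bounded by $\ell=C_0WL^4k^3\epsilon^{-2}$, where $C_0\ge1$ is an absolute constant. For the function $\psi$ of Section 3, replace $\epsilon^{-2}$ by $\epsilon^{-4}$.

The second lemma converts second-order stationarity of $E$ into constrained local minimality. It uses the monotonicity of $\sigma$ in the semidefinite order. This is why no constraint qualification, eigenvalue gap or strict complementarity is needed.

**Lemma 2.8 (From the Penalty to a Local Minimum).** Suppose that $P(\bar z)<W$, $\|\nabla E(\bar z)\|\le\tau$ and $\nabla^2E(\bar z)\succeq-\gamma I$. Let
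$$\Xi=\max\{\mu I-H(\bar z),\sqrt\epsilon/2\}.$$
Let $\alpha=\|G(\bar z)\|$, or $\alpha=\max\{\|G(\bar z)\|,\epsilon/2\}$ for the $\psi$ of Section 3. Then $(\alpha,\Xi)$ is an $\epsilon$-tolerance with $\bar z\in\mathcal A$. Moreover, for some $a$ with $\|a\|\le2\tau$,
$$f(z)\ge f(\bar z)+\langle a,z-\bar z\rangle-\gamma\|z-\bar z\|^2\quad\text{for all }z\in\mathcal A,\ \|z-\bar z\|\le\gamma/\ell.$$

The main difficulty is that $E$ depends on all $n$ eigenvalues of $H$. Its gradient can be sampled using $w=e^{X/2}\zeta$ with $\zeta\sim\mathcal N(0,I_n)$. Differentiating that sample exposes the undamped vector $\zeta$, whose norm is about $\sqrt n$. So we need a different formula for the Hessian.

Write $H'[u]$ for the derivative of $H$ in direction $u$. For a fixed vector $w$, define the matrices $T(w)$ and $R(w)$ by
$$T(w)u=H'[u]w,\qquad R(w)=\nabla_z^2\big(w^\top H(z)w\big).$$
For a suitable random time $t$, let $U=\cos(tX)$ and $V=\sin(tX)$, and put
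$$Y=\beta^2\operatorname{sym}\big[T(w)^\top U\,T(Uw)+T(w)^\top V\,T(Vw)\big]-\beta R(w),$$
where $\operatorname{sym}A=(A+A^\top)/2$. With $Z=1+\mathbb E\|w\|^2$, we prove that
$$b:=\nabla(\sigma\circ X)=-\frac\beta Z\,\mathbb E\big[T(w)^\top w\big],\qquad\nabla^2(\sigma\circ X)=\frac{\mathbb EY}Z-bb^\top.\tag{2.3}$$
Since $U$ and $V$ are contractions, $\|Y\|\le3\beta^2L^2\|w\|^2$. Matrix concentration now applies with only a logarithmic loss.

**Lemma 2.9 (Sampling the Derivatives).** At any $z\in\mathcal U$, steps 1 and 3 can be implemented with failure probability $\delta'$. Step 1 uses $\tilde O(\tau^{-2}\epsilon^{-3/2})$ oracle calls, and each product with $\hat B$ uses $\tilde O(\gamma^{-2}\epsilon^{-5/2})$ calls. The dependence on $1/\delta'$ is polylogarithmic.

**Lemma 2.10 (Descent).** With probability at least $1-\delta$, Algorithm 1 takes at most $8W\ell/\tau^2$ gradient steps and $10W\ell/\gamma^2$ curvature steps, and its output satisfies the hypotheses of Lemma 2.8.

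Theorem 2.2 follows by multiplying these step counts by the costs in Lemma 2.9.

## 3 Escape Saddle Points for Nonconvex-Nonconcave Minimax Problems

We now consider $\min_x\max_yf(x,y)$, so that $g=-f$, and we take $\mu=0$.

**Assumption 3.1.** The function $f$ is $C^6$. It and its derivatives of orders $1$ to $6$ are bounded by $L\ge1$.

Definition 1.1 compares only nearby pairs $(x,y)$. Example (1.3) shows that a small move by the leader can send the follower far away. In a zero-sum game, a long ascent hurts the leader, so these responses can be covered too.

**Definition 3.2 (Greedy Response).** Fix an acceptable set $\mathcal A$ and a point $(\bar x,\bar y)\in\mathcal A$. A point $y$ is a *greedy response* to $x$ if $(x,y)\in\mathcal A$ and
$$f(x,y)-f(x,\bar y)\ge\frac\epsilon{12L}\|y-\bar y\|.$$
Let $\Psi(x)$ be the infimum of $f(x,y)$ over all greedy responses to $x$.

This models a follower who starts at $\bar y$ and ascends until its stopping test is met. Taking the infimum grants a deviating leader the most favorable such response. The function $\Psi$ may be discontinuous.

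**Theorem 3.3 (Equilibrium against a Greedy Follower).** Under Assumption 3.1, one can find, with probability at least $1-\delta$ and $\operatorname{poly}(L,1/\epsilon,\log(N/\delta))$ oracle calls, a point $\bar z$ with the following properties for some $\epsilon$-tolerance.

(i) The point $\bar z$ is an $\epsilon$-local minimum. In particular, $\|\nabla_yf(\bar z)\|\le\epsilon$ and $\nabla_{yy}^2f(\bar z)\preceq\sqrt\epsilon I$.

(ii) Every $x$ has a greedy response, and $\Psi(\bar x)=f(\bar z)$.

(iii) For some $r_0\ge1/\operatorname{poly}(L,1/\epsilon,\log(N/\delta))$,
$$\Psi(x)\ge\Psi(\bar x)-\epsilon r_0\|x-\bar x\|\qquad\text{for all }\|x-\bar x\|\le r_0.$$

**Remark 3.4.** The leader gains at most $\epsilon r_0^2$ on a ball of radius $r_0$, so (iii) is a second-order condition. For a quadratic $\Psi$ it forces $\nabla^2\Psi\succeq-2\epsilon I$. Where $f$ is locally strongly concave in $y$, Proposition 2.4 gives an approximate local minimax guarantee of the type proved in [1].

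## 4 Stochastic Bilevel Optimization

Let $f=\mathbb Ef_\xi$ and $g=\mathbb Eg_\xi$. As in [1], the samples are smooth, and a sample may be queried more than once.

**Assumption 4.1.** Almost surely, $f_\xi$ and $g_\xi$ satisfy Assumption 2.1(i), and $\|\nabla f_\xi-\nabla f\|\le L$ and $\|\nabla g_\xi-\nabla g\|\le L$ everywhere.

**Theorem 4.2.** Under Assumptions 2.1 and 4.1, a minibatch version of Algorithm 1 returns an $\epsilon$-local minimum of the population problem (1.2) with probability at least $1-\delta$. It uses $\tilde O(\epsilon^{-11.75})$ oracle calls to sample functions.

## 5 Conclusion

Saddle points can be escaped at both levels of a bilevel problem without any convexity, with an oracle cost polylogarithmic in the dimensions. The optimal dependence on $\epsilon$ remains open. We also do not know whether the matrix $\Xi$ can be replaced by a multiple of the identity at comparable cost.

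## Appendix A. Preliminaries

**Lemma A.1.** For $1\le j\le4$ and symmetric matrices $X,D_1,\dots,D_j$,
$$|\nabla^j\sigma(X)[D_1,\dots,D_j]|\le C\prod_i\|D_i\|,$$
where $C$ is an absolute constant.

*Proof.* By Duhamel's formula, the $j$-th derivative of $\operatorname{tr}e^X$ is an average of terms
$$\operatorname{tr}\big(e^{s_1X}D_{\pi(1)}\cdots e^{s_jX}D_{\pi(j)}\big),$$
where $\pi$ is a permutation, $s_i\ge0$ and $\sum_i s_i=1$. Hölder's inequality for Schatten norms bounds each term by $\operatorname{tr}e^X\prod_i\|D_i\|$. Applying the chain rule to $\log(1+\cdot)$ gives the claim. ∎

**Lemma A.2.** If $\varphi:\mathbb R\to\mathbb R$ has a $c$-Lipschitz derivative, then for symmetric $X,\bar X$,
$$\operatorname{tr}\varphi(X)\le\operatorname{tr}\varphi(\bar X)+\operatorname{tr}\big(\varphi'(\bar X)(X-\bar X)\big)+\tfrac c2\|X-\bar X\|_F^2.$$

*Proof.* The gradient of $\operatorname{tr}\varphi$ is $\varphi'(X)$. Let $(x_i,u_i)$ and $(\bar x_j,\bar u_j)$ be the eigenpairs of $X$ and $\bar X$. Then
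$$\|\varphi'(X)-\varphi'(\bar X)\|_F^2=\sum_{i,j}\big(\varphi'(x_i)-\varphi'(\bar x_j)\big)^2\langle u_i,\bar u_j\rangle^2\le c^2\|X-\bar X\|_F^2.$$
So the gradient is $c$-Lipschitz in the Frobenius norm, which implies the inequality. ∎

We also use two published results.

**Lemma A.3 (Matrix Bernstein inequality; [23, Theorem 6.2], applied to symmetric dilations).** Let $A$ be a random matrix with at most $N$ rows and columns. Suppose that $\mathbb E\|A\|^q\le q!\,B^q$ for all integers $q\ge1$. For $\nu\in(0,1)$, the average of $O(\nu^{-2}\log(2N/\delta'))$ independent copies of $A$ is within $\nu B$ of $\mathbb EA$ with probability at least $1-\delta'$.

**Lemma A.4 (Lanczos method [24]).** Let $A$ be a symmetric $N\times N$ matrix with $\|A\|\le B$, and let $0<\eta\le B$. With probability at least $1-\delta'$, the randomly started Lanczos method finds a unit vector $u$ with $u^\top Au\le\lambda_{\min}(A)+\eta$. It uses $O(\sqrt{B/\eta}\,\log(2N/\delta'))$ products with $A$.

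## Appendix B. Proofs of Results in Section 2

### B.1 Proof of Lemma 2.7

The derivatives of $X(z)$ of orders $1$ to $4$ are bounded by $\beta L$, and $\beta L\ge1$. By Lemma A.1 and the chain rule, the corresponding derivatives of $\frac{4W}k\sigma\circ X$ are
$$O\big(W(\beta L)^4/k\big)=O(WL^4k^3\epsilon^{-2}).$$
On $\mathcal U$ we have $\|G\|\le2$, and the derivatives of $G$ are bounded by $L$. Hence the derivatives of $W\epsilon^{-2}\|G\|^2$ are $O(WL^2\epsilon^{-2})$.

For the other choice of $\psi$, the map $G/\epsilon$ has norm at most $2$ and derivatives bounded by $L/\epsilon$. This gives $O(WL^4\epsilon^{-4})$. Finally, $f$ contributes at most $L$. ∎

Note that $\ell\ge L^2/\epsilon^2$. So both step lengths in Algorithm 1, and the radius $\gamma/\ell$, are at most $\epsilon/L$. A ball of this radius around a point with $\|G\|\le\epsilon$ lies in $\mathcal U$.

### B.2 Proof of Lemma 2.8

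Write $\bar X=X(\bar z)$. Both terms of $P$ are nonnegative, and $\psi(s)\ge1$ for $s\ge1$. Thus $P(\bar z)<W$ gives
$$\|G(\bar z)\|<\epsilon,\qquad\lambda_{\max}(\bar X)\le\sigma(\bar X)<k/4.$$
The second inequality means that $\mu I-H(\bar z)\prec\sqrt\epsilon I$. So $(\alpha,\Xi)$ is an $\epsilon$-tolerance, and $\bar z\in\mathcal A$.

Let $z=\bar z+h\in\mathcal A$ with $\|h\|\le\gamma/\ell$, and put $X=X(z)$. By the choice of $\alpha$ and the monotonicity of $\psi$, the first term of $P$ is no larger at $z$ than at $\bar z$. The curvature condition in $\mathcal A$ reads
$$X\preceq\beta\Xi-\tfrac{3k}4I=\max\{\bar X,-k/4\}.\tag{B.1}$$

Split $e^s=\varphi_1(s)+\varphi_2(s)$. Here $\varphi_2(s)=e^s$ for $s\le-k/4$, and $\varphi_2$ continues along its tangent line for $s\ge-k/4$. The function $\varphi_1$ is nondecreasing and vanishes on $(-\infty,-k/4]$. By (B.1) and Weyl's monotonicity theorem,
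$$\operatorname{tr}\varphi_1(X)\le\operatorname{tr}\varphi_1(\max\{\bar X,-k/4\})=\operatorname{tr}\varphi_1(\bar X).$$

The function $\varphi_2'$ is bounded by $e^{-k/4}$ and is $e^{-k/4}$-Lipschitz. Also,
$$\|X-\bar X+\beta H'[h]\|\le\tfrac12\beta L\|h\|^2,\qquad\|X-\bar X\|_F^2\le n\beta^2L^2\|h\|^2.$$
Lemma A.2 therefore gives a vector $v$, independent of $h$, such that
$$\operatorname{tr}e^X-\operatorname{tr}e^{\bar X}\le\langle v,h\rangle+ne^{-k/4}\beta^2L^2\|h\|^2,\qquad\|v\|\le ne^{-k/4}\beta L.$$

By concavity of the logarithm,
$$\sigma(X)-\sigma(\bar X)\le\frac{\operatorname{tr}e^X-\operatorname{tr}e^{\bar X}}{1+\operatorname{tr}e^{\bar X}}.$$
Since $\omega=\frac{4W}kne^{-k/4}\beta^2L^2$, we obtain
$$P(z)-P(\bar z)\le\langle a',h\rangle+\omega\|h\|^2$$
for a fixed vector $a'$ with $\|a'\|\le\omega$.

On the other hand, Taylor's theorem and $\ell\|h\|\le\gamma$ give
$$E(z)-E(\bar z)\ge\langle\nabla E(\bar z),h\rangle-\tfrac23\gamma\|h\|^2.$$
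Subtract the bound on $P$, set $a=\nabla E(\bar z)-a'$, and use $\omega\le\tau/3\le\gamma/3$. ∎

### B.3 Proof of Lemma 2.9

The gradient and the Hessian-vector products of $f+W\psi(\|G\|^2/\epsilon^2)$ can be computed exactly with $O(1)$ calls. It remains to treat $\sigma\circ X$.

**Step 1: the identity (2.3).** Draw an integer $j\ge0$ with probability $8/((2j+1)^2\pi^2)$. Let $t$ be a standard Laplace variable divided by $(2j+1)\pi$, independent of $\zeta$. Then $\Pr(|t|>s)\le e^{-\pi s}$. The partial fraction expansion of $\tanh$ gives
$$\mathbb E\cos(t\theta)=\sum_{j\ge0}\frac8{(2j+1)^2\pi^2+\theta^2}=\frac{\tanh(\theta/2)}{\theta/2}.$$
Consequently, for all real $s,s'$,
$$\frac{e^s-e^{s'}}{s-s'}=\frac{e^s+e^{s'}}2\,\mathbb E\cos(t(s-s')),$$
with the usual limit when $s=s'$.

Work in an eigenbasis of $X$, with eigenvalues $x_i$. For symmetric $D$, the second derivative of $\operatorname{tr}e^X$ in direction $D$ is
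$$\begin{aligned}
\sum_{i,j}\frac{e^{x_i}-e^{x_j}}{x_i-x_j}D_{ij}^2
&=\mathbb E\sum_{i,j}e^{x_i}\cos(t(x_i-x_j))D_{ij}^2\\
&=\mathbb E\operatorname{tr}\big(e^X(DUDU+DVDV)\big)\\
&=\mathbb E\big[w^\top DUDUw+w^\top DVDVw\big].
\end{aligned}$$
The last line uses $\mathbb Eww^\top=e^X$. Substitute $D=-\beta H'[u]$, and add the chain-rule term
$$\operatorname{tr}(e^XX''[u,u])=-\beta\,\mathbb E[u^\top R(w)u].$$
This shows that the Hessian of $\operatorname{tr}e^{X(z)}$ is $\mathbb EY$. Its gradient is $-\beta\,\mathbb E[T(w)^\top w]$. Since $Z=1+\operatorname{tr}e^X$, we obtain (2.3).

**Step 2: concentration.** We have $\|T(w)\|\le L\|w\|$ and $\|R(w)\|\le L\|w\|^2$. Hence
$$\|\beta T(w)^\top w\|\le\beta L\|w\|^2,\qquad\|Y\|\le3\beta^2L^2\|w\|^2.$$
Minkowski's inequality gives
$$\mathbb E\|w\|^{2q}\le(\operatorname{tr}e^X)^q\,\mathbb E\zeta_1^{2q}\le q!\,(2Z)^q.$$
By Lemma A.3, $\tilde O(\nu^{-2})$ samples estimate $Z$, $\beta\,\mathbb E[T(w)^\top w]$ and $\mathbb EY$ within $\nu Z$, $\nu\beta LZ$ and $\nu\beta^2L^2Z$, respectively.

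For $\nu\le1/2$, substituting these averages into (2.3) gives errors $O(\nu\beta L)$ in the gradient and $O(\nu\beta^2L^2)$ in the Hessian. It therefore suffices to take $\tilde O(\tau^{-2}\epsilon^{-1})$ samples in step 1, and $\tilde O(\gamma^{-2}\epsilon^{-2})$ samples in step 3.

**Step 3: cost of a sample.** A product with $X$, $T(w)$, $T(w)^\top$ or $R(w)$ takes one oracle call. Also, $\|X\|\le2\beta L+k=\tilde O(\epsilon^{-1/2})$.

Replace $e^{X/2}$, $U$ and $V$ by their Taylor polynomials. Degree $O((1+|t|)\|X\|+\log(1/\eta))$ gives operator error at most $\eta$. With probability at least $1-\delta'/2$, every sample has $|t|=\tilde O(1)$ and $\log(1+\|\zeta\|)=\tilde O(1)$. On this event, taking $\log(1/\eta)=O(\|X\|)+\tilde O(1)$ makes the truncation errors smaller than those of Step 2.

Each sample thus costs $\tilde O(\epsilon^{-1/2})$ calls per use. The samples and polynomials are held fixed during step 4, so $\hat B$ is a fixed symmetric matrix. ∎

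### B.4 Proof of Lemma 2.10

By Assumption 2.1(ii), $X(z_0)\preceq-\frac k4I$. Hence $P(z_0)\le W/4+\omega\le W/4+1$.

Let $T_{\max}=8W\ell/\tau^2+10W\ell/\gamma^2+2$. Give each execution of steps 1, 3 and 4 failure probability $\delta/(6T_{\max})$. Then, with probability at least $1-\delta/2$, none fails in the first $T_{\max}$ iterations. For the analysis, stop the process at the first failure or at the first iterate with $P\ge W$. Until then, all steps lie in $\mathcal U$.

In a gradient step, $\langle\nabla E,\hat e/\|\hat e\|\rangle\ge\tau/2$. So $E$ decreases by at least
$$\frac{\tau^2}{4\ell}-\frac{\tau^2}{8\ell}=\frac{\tau^2}{8\ell}.$$

In a curvature step, $\|\nabla E\|\le\tau$ and $u^\top\nabla^2E\,u\le-\gamma/2$. Put $s=\sqrt{\gamma/\ell}$ and
$$m=s\langle\nabla E,u\rangle+\tfrac16s^3\nabla^3E[u,u,u].$$
The number $m$ is determined before the sign is drawn, and $|m|\le2\gamma s$. Taylor's theorem gives
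$$E(z\pm su)-E(z)\le\pm m-\tfrac14\gamma s^2+\tfrac1{24}\ell s^4\le\pm m-\tfrac15\gamma s^2.$$

Let $M$ be the running sum of $\pm m-\gamma s^2/10$ over the curvature steps, and let $\lambda=1/(20\gamma)$. Since
$$\cosh(\lambda m)\le e^{2\lambda^2\gamma^2s^2}=e^{\lambda\gamma s^2/10},$$
the process $e^{\lambda M}$ is a supermartingale. By Ville's inequality and $\gamma\le1$, we have $M\le20\log(2/\delta)$ at all times with probability at least $1-\delta/2$.

Suppose both good events occur. After $n_1$ gradient steps and $n_2$ curvature steps, Assumption 2.1(iii) gives
$$P(z)+\frac{n_1\tau^2}{8\ell}+\frac{n_2\gamma^2}{10\ell}\le\Delta+\frac W4+1+20\log\frac2\delta<W.$$
So $P<W$ throughout, and $n_1,n_2$ obey the stated bounds. At termination, the tests in steps 2 and 5 give $\|\nabla E\|\le\tau$ and $\nabla^2E\succeq-\gamma I$. ∎

### B.5 Proof of Theorem 2.2

By Lemmas 2.8 and 2.10, the output satisfies (1.4) with $r=\gamma/\ell=\tilde\Omega(\epsilon^{2.5})$. Since $\ell=\tilde O(\epsilon^{-2})$, there are $\tilde O(\epsilon^{-4})$ gradient steps and $\tilde O(\epsilon^{-3})$ curvature steps.

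A gradient estimate and a product with $\hat B$ each cost $\tilde O(\epsilon^{-3.5})$ calls. By Lemma A.4, a Lanczos run needs $\tilde O(\sqrt{\ell/\gamma})=\tilde O(\epsilon^{-1.25})$ products. The total is
$$\tilde O\big(\epsilon^{-4-3.5}+\epsilon^{-3-1.25-3.5}\big)=\tilde O(\epsilon^{-7.75}).\qquad∎$$

### B.6 Proof of Theorem 2.3

In this proof, $f,g,G,H$ refer to the perturbed data.

**Step 1: coordinates.** Let $\Sigma_c$ be the manifold of positive semidefinite $n\times n$ matrices of corank $c$. The map $(z,p_0,Q_0)\mapsto(G,H-\mu I)$ is a submersion, because $(p_0,Q_0)$ alone moves it in every direction. By the parametric transversality theorem, for almost every $(p_0,Q_0)$ the map $z\mapsto(G,H-\mu I)$ is transverse to every $\{0\}\times\Sigma_c$. Fix such a pair.

Take a feasible point at which $H-\mu I$ has corank $c$. Split $\mathbb R^n$ into the range and kernel of this matrix. For nearby symmetric $A$, consider the Schur complement
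$$\operatorname{sc}(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}.$$
The map $\operatorname{sc}$ is a submersion, its zero set is locally $\Sigma_c$, and $A\succeq0$ if and only if $\operatorname{sc}(A)\succeq0$.

By transversality, $z\mapsto(G,\operatorname{sc}(H-\mu I))$ has surjective derivative at our point. Adding linear coordinates $q$ gives a chart
$$\chi(z)=(q,v,S),\qquad v=G(z),\quad S=\operatorname{sc}(H(z)-\mu I).$$
In this chart the feasible set is $\{v=0,\ S\succeq0\}$. Choose countably many such charts so that every feasible point lies in one of them with $S=0$. Conditions on empty blocks are understood to be vacuous.

**Step 2: nondegeneracy.** Let $\phi=f\circ\chi^{-1}$, which depends on $a_0$. For each $(q,\pi,\Lambda)$, exactly one value $a_0=\Gamma(q,\pi,\Lambda)$ gives $\nabla\phi(q,0,0)=(0,\pi,\Lambda)$. Indeed,
$$\Gamma(q,\pi,\Lambda)-a_0=(\nabla\chi)^\top\big[\nabla\phi(q,0,0)-(0,\pi,\Lambda)\big].$$
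The map $\Gamma$ is smooth, and its domain and target both have dimension $N$.

Suppose that $a_0=\Gamma(q,\pi,\Lambda)$ and that $\partial_q^2\phi(q,0,0)$ has a null vector $e\ne0$. Then the derivative of $\Gamma$ annihilates $(e,\partial_q\partial_v\phi\,e,\partial_q\partial_S\phi\,e)$. So $a_0$ is a critical value, and these values form a null set by Sard's theorem. The image under $\Gamma$ of $\{\det\Lambda=0\}$ is also null.

Hence, for almost every $a_0$ and in every chosen chart, both $\partial_q^2\phi$ and $\partial_S\phi$ are nonsingular at each point $(q,0,0)$ where $\partial_q\phi=0$.

**Step 3: passing to the limit.** The point $z^*$ is feasible, so it has coordinates $(q^*,0,0)$ in one of the charts. Let $a_j$ and $\Xi_j$ come from Definition 1.1. Then $z_j$ locally minimizes
$$f_j(z)=f(z)-\langle a_j,z\rangle+\tfrac12\sqrt{\epsilon_j}\,\|z-z_j\|^2$$
over its acceptable set. It therefore also does so over the subset $\{G=G(z_j),\ H-\mu I+\Xi_j\succeq0\}$.

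The map
$$\chi_j=\big(q,\ G-G(z_j),\ \operatorname{sc}(H-\mu I+\Xi_j)\big)$$
is $O(\sqrt{\epsilon_j})$-close to $\chi$ in $C^3$ near $z^*$. For large $j$ it is a chart on a fixed neighborhood, and $\phi_j=f_j\circ\chi_j^{-1}$ is $O(\sqrt{\epsilon_j})$-close to $\phi$ in $C^2$. At $\chi_j(z_j)=(q_j,0,S_j)$, local minimality gives
$$\partial_q\phi_j=0,\qquad\partial_q^2\phi_j\succeq0,\qquad\partial_S\phi_j\succeq0,\qquad\langle\partial_S\phi_j,S_j\rangle=0.$$
The first three conditions pass to the limit. By Step 2, $\partial_q^2\phi$ and $\partial_S\phi$ are then positive definite at $(q^*,0,0)$. So, for some $c'>0$ and all nearby $q$ and $S\succeq0$,
$$\phi(q,0,S)\ge\phi(q^*,0,0)+c'\big(\|q-q^*\|^2+\operatorname{tr}S\big).$$
Thus $z^*$ is a strict local minimizer.

For large $j$ we have $\partial_S\phi_j\succ0$, which forces $S_j=0$. Then $\partial_q\phi(q_j,0,0)=O(\sqrt{\epsilon_j})$, so $q_j-q^*=O(\sqrt{\epsilon_j})$. This gives the rate. Finally, the feasible points $\chi^{-1}(q^*,0,sI)$ have $H\succ\mu I$, and they tend to $z^*$ as $s\downarrow0$. ∎

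### B.7 Proof of Proposition 2.4

Let $z(x)=(x,y_p(x))$. The curvature constraint of $\mathcal A$ is strict at $\bar z$, and $G(z(x))=p$. So $z(x)\in\mathcal A$ for $x$ near $\bar x$. By (1.4), $\bar x$ is a local minimizer of
$$\Phi_p(x)-\langle a,z(x)\rangle+\tfrac12\sqrt\epsilon\,\|z(x)-\bar z\|^2.$$
Differentiating $G(z(x))=p$ twice gives $\|z'(\bar x)\|\le1+\kappa$ and $\|z''(\bar x)\|\le\kappa(1+\kappa)^2$. The first- and second-order necessary conditions now yield both bounds. ∎

## Appendix C. Proof of Theorem 3.3

Obtain $z_0$ by perturbed gradient ascent [12], using half of the failure probability. Assumption 2.1 then holds with $\Delta=2L$. Run Algorithm 1 with $\psi(s)=\max\{2s-\frac12,0\}^5$ and
$$K=1+\frac{12L^2}\epsilon,\qquad\gamma=\frac\epsilon{3K^2},\qquad r=\frac\gamma\ell,\qquad\tau=\gamma r,\qquad r_0=\frac rK.$$
Here $1/\tau$ grows polynomially in $k$, so (2.2) still holds for a logarithmic $k$. Lemmas 2.9, 2.10 and A.4 give the stated cost. Lemma 2.8 gives (i), with $\alpha\ge\epsilon/2$, and also
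$$f(z)\ge f(\bar z)-3\gamma r\|z-\bar z\|\qquad\text{for all }z\in\mathcal A,\ \|z-\bar z\|\le r.\tag{C.1}$$

For (ii), suppose that $(x,y)\notin\mathcal A$. At least one of the following cases applies.

- If $\|\nabla_yf\|>\epsilon/2$, a gradient step of length $s=\epsilon/(2L)$ gains at least $s\epsilon/4$.
- If $\lambda_{\max}(\nabla^2_{yy}f)>\sqrt\epsilon/2$, take a step of length $s=\sqrt\epsilon/L$ along a top eigenvector, signed so that the linear term is nonnegative. It gains at least $s^2(\sqrt\epsilon/4-Ls/6)=s\epsilon/(12L)$.

Since $f$ is bounded, repeating these steps from $\bar y$ reaches $\mathcal A$. By the triangle inequality, the endpoint is a greedy response. At $x=\bar x$, the point $\bar y$ is a greedy response, and no other response has a smaller value. Hence $\Psi(\bar x)=f(\bar z)$.

For (iii), let $\|x-\bar x\|\le r_0$, and let $y$ be any greedy response to $x$. If $\|y-\bar y\|\ge(K-1)\|x-\bar x\|$, then
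$$f(x,y)\ge f(\bar z)-L\|x-\bar x\|+\frac\epsilon{12L}\|y-\bar y\|\ge f(\bar z).$$
Otherwise $\|(x,y)-\bar z\|\le K\|x-\bar x\|\le r$, and (C.1) gives
$$f(x,y)\ge f(\bar z)-3\gamma rK\|x-\bar x\|=f(\bar z)-\epsilon r_0\|x-\bar x\|.$$
Taking the infimum over $y$ proves (iii). ∎

## Appendix D. Proof of Theorem 4.2

Lemmas 2.8 and 2.10 do not depend on how the estimates in steps 1 and 3 are produced. So it suffices to reimplement those steps, with $\tau=\epsilon/2$ and $\gamma=\sqrt\epsilon/2$.

Consider a derivative of $f$ or $g$, contracted with fixed unit vectors until a vector or matrix remains. By Assumption 4.1 and Lemma A.3, a minibatch of size $\tilde O(\eta^{-2})$ estimates it within $\eta$. We draw each minibatch after its contracting vectors have been determined, and hold it fixed during a Lanczos run. No concentration of higher-order tensors is needed.

**The first two terms of $E$.** Let $J=\nabla G$. The gradient and Hessian of these terms are
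$$\nabla f+2W\epsilon^{-2}J^\top G,\qquad\nabla^2f+2W\epsilon^{-2}\big(J^\top J+\nabla^3g[(0,G)]\big).$$
First estimate $\nabla f$, $\nabla^2f$, $G$ and $J$ within $\eta$. Then estimate $\nabla^3g[(0,\hat G)]$ from a fresh minibatch. The resulting errors are $\tilde O(\epsilon^{-2}\eta)$, so a sufficiently small $\eta=\tilde\Theta(\epsilon^3)$ suffices. These terms are used $\tilde O(\epsilon^{-4.25})$ times, for a total of $\tilde O(\epsilon^{-10.25})$ calls.

**The spectral term.** Estimate $H(z)$ within $\eta$ by $\hat H$, and let $\hat X=\beta(\mu I-\hat H)-\frac{3k}4I$. With $\hat X$ in place of $X$, formula (2.3) gives the exact derivatives at $z$ of
$$z'\mapsto\sigma\big(X(z')+\hat X-X(z)\big).$$
By Lemma A.1, these differ from the true gradient and Hessian by $O(\beta^2L\eta)$ and $O(\beta^3L^2\eta)$, respectively.

Next draw the samples $(\zeta,t)$. Estimate $T(w)$, $T(Uw)$, $T(Vw)$ and $R(w)$ from fresh minibatches. This changes a gradient sample by $O(\beta\eta\|w\|^2)$ and a Hessian sample by $O(\beta^2L\eta\|w\|^2)$. Averaging and dividing by the estimate of $Z$ removes the factors $\|w\|^2$.

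Since $\beta=\tilde O(\epsilon^{-1/2})$, a sufficiently small $\eta=\tilde\Theta(\epsilon^2)$ meets both accuracy requirements. Each of the $\tilde O(\epsilon^{-7.75})$ calls in Theorem 2.2 for this term thus becomes $\tilde O(\epsilon^{-4})$ sample calls. A union bound over all minibatches completes the proof. ∎
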